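# Generalized vector quasi-equilibrium problems with nonconvex ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu's existence theorem for strong solutions of generalized vector quasi-equilibrium problems is extended to nonconvex ordering cones, that is, to intransitive orderings. The cone is assumed closed and *finitely pointed*. This covers every closed pointed cone in $\mathbb R^m$ and every closed convex pointed cone in a locally convex space. The diagonal condition takes the form $f(x,y,x)+P\subset P$, which is Fu's condition when $P$ is convex, and proper quasi-convexity is required only for pairs of points. Among cones with finitely pointed closure, those for which the theorem holds for all continuous data are characterized. The theorem holds for all closed pointed cones of a Banach space if and only if the space is finite-dimensional.

**Key words.** Vector quasi-equilibrium problem, nonconvex cone, intransitive ordering, properly quasi-convex mapping, KKM property

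## 1 Introduction

In what follows, $Z$ is a real Hausdorff topological vector space and $P\subset Z$ is a cone, i.e., a nonempty set with $\lambda P\subset P$ for all $\lambda\ge0$. Cones are not assumed convex. We write $z\le z'$ for $z'-z\in P$. This relation is reflexive. It is antisymmetric when $P$ is pointed, i.e., $P\cap(-P)=\{0\}$, and it is transitive only when $P$ is convex.

Given a convex set $K$, a set $D$, multivalued mappings $S:K\rightrightarrows K$, $A:K\rightrightarrows D$ and a mapping $f:K\times D\times K\to Z$, we look for $\bar x\in K$ and $\bar y\in A(\bar x)$ with

$$\text{(GVQEP)}\qquad \bar x\in S(\bar x)\quad\text{and}\quad f(\bar x,\bar y,u)\in P\quad\forall u\in S(\bar x).$$

Fu (2000, Theorem 1) solved this problem for continuous $f$, properly quasi-convex in $u$, when $P$ is a closed convex pointed cone in a locally convex space and its polar has a weak* compact base. Long, Huang and Teo (2008) removed the assumption on the base in a multivalued setting. Further extensions are due to Hou, Gong and Yang (2010), Plubtieng and Sitthithakerngkiet (2011), who used acyclic values, and Chen, Huang and Wen (2012). All of these papers work with convex cones.

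Existence theorems without transitivity are also known (see Shafer and Sonnenschein (1975) and Luc (2008)). They assume a Knaster–Kuratowski–Mazurkiewicz (KKM) condition on the convex hulls of all finite sets. Proper quasi-convexity concerns segments only, and the usual passage from segments to finite sets is an induction based on transitivity.

The aim of this paper is to make that passage without transitivity. Lemma 5 does so for continuous mappings and closed finitely pointed cones, and it leads to the extension of Fu's theorem in Section 2. Section 3 treats nonclosed cones and shows that "finitely pointed" cannot be weakened to "pointed" in any infinite-dimensional Banach space. We begin with the definitions and lemmas.

**Definition 1** (Ferro (1989), for convex cones). A mapping $g:K\to Z$ is *properly quasi-convex* if, whenever $u,v\in K$ and $w\in[u,v]$,
$$g(w)\le g(u)\quad\text{or}\quad g(w)\le g(v).$$

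**Definition 2.** The cone $P$ is *finitely pointed* if, for every countable set $E\subset P$ and every nonzero $p\in E$, there are an integer $m$, a closed pointed cone $C\subset\mathbb R^m$ and a linear mapping $T:Z\to\mathbb R^m$ such that $T(E)\subset C$ and $Tp\neq0$. Neither convexity of $C$ nor continuity of $T$ is required.

*Remark 1.* A finitely pointed cone is pointed, as one sees by testing $E=\{p,-p\}$. The following closed cones are finitely pointed.

(a) Every closed pointed cone in $\mathbb R^m$. Take $T$ to be the identity.

(b) Every closed convex pointed cone in a locally convex space. Separate $-p$ from $P$ by a functional and take $C=[0,\infty)$.

(c) The cone of functions in $L^s(\mu;\mathbb R^m)$, $1\le s\le\infty$, with values almost everywhere in a given closed pointed cone $C$. Fix representatives of a countable basis of $\operatorname{span}E$. Evaluation at almost every point maps $E$ into $C$, and it is nonzero at $p$ on a set of positive measure. Extend a suitable evaluation linearly to $Z$.

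*Example 1.* Let $P$ consist of those $z\in\mathbb R^3$ having at least two coordinates that are at least $\|z\|_\infty/3$. This qualified majority rule defines a closed pointed cone. It contains $(1,1,1)$ and the permutations of $(1,1,-3)$, so its convex hull is $\mathbb R^3$. On $[-1,1]$ put $g(t)=|t|(10,10,-20)$ for $t\le0$ and $g(t)=t(11,8,-19)$ for $t\ge0$. Then $g$ is continuous and properly quasi-convex, but its range contains the cycle
$$g(-0.9)\le g(-1)\le g(1)\le g(-0.9).$$
Moreover, the sublevel set $\{t:g(t)\le g(-0.9)\}$ is not convex: it contains $0$ and $1$ but not $0.9$.

Upper and lower semicontinuity (u.s.c., l.s.c.) have their usual meaning, and a multivalued mapping with both properties is continuous. Acyclicity refers to rational Čech homology; nonempty compact convex sets are acyclic. A polytope is the convex hull of a finite set.

**Lemma 1** (Park, Singh and Watson (1994)). *Let $K$ be a nonempty compact convex subset of a locally convex Hausdorff space and $M$ a compact Hausdorff space. If $F_1:K\rightrightarrows M$ and $F_2:M\rightrightarrows K$ are u.s.c. with nonempty compact acyclic values, then $F_2\circ F_1$ has a fixed point.*

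Lemmas 2–4 use the following notation. Let $C\subset\mathbb R^m$ be a closed pointed cone, and write $\alpha\preceq\beta$ for $\beta-\alpha\in C$. Call $\alpha,\beta$ *comparable* if $\alpha\preceq\beta$ or $\beta\preceq\alpha$. There is a constant $\kappa$ such that
$$\alpha\preceq z\ \text{ and }\ z\preceq\beta\quad\Longrightarrow\quad |z-\alpha|\le\kappa|\beta-\alpha|.\tag{1}$$
Otherwise there would be $p_k,q_k\in C$ with $|p_k|=1$ and $p_k+q_k\to0$, and a cluster point of $(p_k)$ would lie in $C\cap(-C)$. A chain $\alpha\preceq z\preceq\beta$ always stands for its two adjacent relations only.

Let $d_1,\dots,d_n$ be the standard basis of $\mathbb R^n$, $n\ge1$, and let $d_0=-(d_1+\dots+d_n)$. Fix an open set $\Gamma\subset\mathbb R^n$ that contains $d_0,\dots,d_n$ and satisfies $t\Gamma\subset\Gamma$ for $t>0$. A mapping $h$ from a subset of $\mathbb R^n$ to $\mathbb R^m$ is *$\Gamma$-monotone* if $h(a)\preceq h(b)$ whenever $b-a\in\Gamma$. We denote open Euclidean balls by $B(c,r)$ and put $B_{\mathbb Q}=B\cap\mathbb Q^n$.

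**Lemma 2.** *Let $B$ be an open ball and $w\in\overline B$. There are $a,b\in B_{\mathbb Q}$ such that $v-a\in\Gamma$ and $b-v\in\Gamma$ for all $v$ in a neighbourhood of $w$.*

*Proof.* Let $c$ be the centre of $B$. If $w\ne c$, the numbers $\langle d_i,w-c\rangle$ have sum zero and do not all vanish, so both signs occur. Hence $w-td_i\in B$ and $w+td_j\in B$ for some $i,j$ and small $t>0$. The same is true if $w=c$. Since $\Gamma$ is open, we may take rational points $a,b$ sufficiently close to these two points. ∎

The second part of the next proof adapts the connectedness argument of Eilenberg (1941) and Sonnenschein (1965) for complete relations.

**Lemma 3.** *Let $B$ be an open ball and $h:B_{\mathbb Q}\to\mathbb R^m$ a bounded $\Gamma$-monotone mapping, any two values of which are comparable. Then $h$ is constant.*

*Proof.* 1) $h$ extends continuously to $B$.

Fix $w\in B$. Let $\Lambda$ be the set of limits of convergent sequences $h(v_k)$ with $v_k\in B_{\mathbb Q}$ and $v_k\to w$. As $h$ is bounded and $w$ is arbitrary, it suffices to show that $\Lambda$ is a singleton. Choose rational $w_j$ with $|w_j-w|\le j^{-2}$, and put
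$$p_{i,j}=w_j+(d_0+\dots+d_i)/j,\qquad 0\le i\le n-1.$$
These points lie in $B_{\mathbb Q}$ for large $j$. We have
$$j(p_{0,j}-w)\to d_0,\qquad j(w-p_{n-1,j})\to d_n,\qquad p_{i,j}-p_{i-1,j}=d_i/j.$$
Thus, for each fixed large $j$, both $p_{0,j}-v$ and $v-p_{n-1,j}$ belong to $\Gamma$ for all $v$ near $w$. Hence $h(p_{n-1,j})\preceq\alpha\preceq h(p_{0,j})$ for all $\alpha\in\Lambda$.

Along a subsequence, $h(p_{i,j})\to\alpha_i\in\Lambda$ for every $i$. Therefore
$$\alpha_{n-1}\preceq\alpha\preceq\alpha_0\quad(\alpha\in\Lambda),\qquad \alpha_{i-1}\preceq\alpha_i\quad(1\le i\le n-1).\tag{2}$$
If $\alpha_{i-1}=\alpha_0$, then (2) gives $\alpha_0\preceq\alpha_i\preceq\alpha_0$, so $\alpha_i=\alpha_0$. By induction $\alpha_{n-1}=\alpha_0$, and then (2) gives $\Lambda=\{\alpha_0\}$.

Denote the extension by $h$ again. Since $\Gamma$ is open and $C$ is closed, it is $\Gamma$-monotone and any two of its values are comparable.

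2) If $a,b,c\in B$, $b-a\in\Gamma$ and $h(b)\preceq h(c)$, then $h(a)\preceq h(c)$.

By comparability we may assume $h(c)\preceq h(a)$. The closed sets
$$\{v\in[a,b]:h(c)\preceq h(v)\},\qquad\{v\in[a,b]:h(v)\preceq h(c)\}$$
contain $a$ and $b$ respectively and cover $[a,b]$. They therefore have a common point $v$, and $h(v)=h(c)$. Since $v=a$ or $v-a\in\Gamma$, we obtain $h(a)\preceq h(v)=h(c)$.

3) $h$ is constant.

Let $a\in B$, let $0<t\sum_j|d_j|<\operatorname{dist}(a,\partial B)$, and fix $i$. Take the steps $td_0,\dots,td_n$ once each, starting from $a$ with $td_i$. This gives a closed polygon $a=a_0,a_1,\dots,a_{n+1}=a$ in $B$. By 2) and downward induction, $h(a_k)\preceq h(a)$ for $k=n+1,\dots,1$. Also $h(a)\preceq h(a_1)$, so $h(a+td_i)=h(a)$. Thus $h$ is locally constant along every coordinate line, and hence constant on $B$. ∎

The next lemma replaces comparability by the condition on segments.

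**Lemma 4.** *Let $h:B(0,3r)_{\mathbb Q}\to\mathbb R^m$ be $\Gamma$-monotone. Suppose that, for all $a,b,c$ in its domain,*
$$b\in[a,c]\quad\Longrightarrow\quad h(b)\preceq h(a)\ \text{ or }\ h(b)\preceq h(c).\tag{3}$$
*Then $h$ is constant on $B(0,r)_{\mathbb Q}$.*

*Proof.* Put $B=B(0,1)$.

1) It suffices to show that $h$ is constant on some $B(c,\rho)_{\mathbb Q}$ with $|c|<r$ and $0<\rho\le2r$.

Given such a centre $c$, take the largest such $\rho$. Suppose $\rho<2r$. By Lemma 2 and antisymmetry, $h$ has the same constant value at the rational points near each point of $\overline{B(c,\rho)}$. By compactness $\rho$ can be increased, a contradiction. So $\rho=2r$, and $B(c,2r)\supset B(0,r)$.

2) For each finite set $F\subset B_{\mathbb Q}$ there are $c\in B(0,r)_{\mathbb Q}$ and a rational $\rho\in(0,r)$ such that the values of $h$ on $c+\rho F$ are pairwise comparable.

Call a segment with rational endpoints *bad* if the values of $h$ at its endpoints are not comparable. A line cannot contain two bad segments with disjoint relative interiors. Indeed, let these be $[a,b]$ and $[a',b']$, with $a,b,a',b'$ in this order and possibly $b=a'$. Since $h(b)\not\preceq h(a)$, (3) gives $h(b)\preceq h(a')$ and $h(b)\preceq h(b')$. Since $h(a')\not\preceq h(b')$, it also gives $h(a')\preceq h(b)$. Hence $h(a')=h(b)\preceq h(b')$, a contradiction.

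Choose a positive integer $q$ with $qF\subset\mathbb Z^n$. For a positive integer $N$, put $I=\{1,\dots,N\}^n$ and choose a rational $\delta>0$ with $\delta N\sqrt n<r$ and $\delta q<r$. Fix distinct $u,v\in F$ and let $e=q(v-u)$. Consider the segments
$$[\delta(z+qu),\ \delta(z+qv)],\qquad z\in I.$$
Those for which $z$ lies in one coset of $\mathbb Ze$ are collinear and have disjoint relative interiors. So at most one of them is bad. Every coset meeting $I$ contains a point $z\in I$ with $z+e\notin I$, and there are at most $\|e\|_1N^{n-1}$ such points.

Summing over the pairs $u,v$, we find that only $O(N^{n-1})$ points $z\in I$ produce a bad segment. The implied constant depends only on $F$ and $q$. For large $N$, some $z\in I$ therefore produces none. Take $c=\delta z$ and $\rho=\delta q$.

3) $h$ is constant on one of the sets in 1).

Suppose not. Let $F_1\subset F_2\subset\cdots$ be finite sets with union $B_{\mathbb Q}$, and choose $c_k,\rho_k$ for $F_k$ by 2). The number
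$$\sigma_k=\sup_{v\in B_{\mathbb Q}}|h(c_k+\rho_kv)-h(c_k)|$$
is positive by assumption. It is finite by Lemma 2, (1) and the compactness of $\overline{B(c_k,\rho_k)}$. Define
$$h_k(v)=\frac{h(c_k+\rho_kv)-h(c_k)}{\sigma_k},\qquad v\in B_{\mathbb Q}.$$
Because $C$ is a cone, $h_k$ is $\Gamma$-monotone and its values on $F_k$ are pairwise comparable. Moreover $h_k(0)=0$, $|h_k|\le1$, and $|h_k(v_k)|\ge1/2$ for some $v_k\in B_{\mathbb Q}$.

Pass to a diagonal subsequence along which $h_k\to h_\infty$ pointwise, $v_k\to w\in\overline B$ and $h_k(v_k)\to\zeta\ne0$. The mapping $h_\infty$ satisfies the hypotheses of Lemma 3, so $h_\infty=0$. Take $a,b\in B_{\mathbb Q}$ for $w$ as in Lemma 2. For large $k$,
$$h_k(a)\preceq h_k(v_k)\preceq h_k(b).$$
In the limit $0\preceq\zeta\preceq0$, which contradicts the pointedness of $C$. ∎

**Lemma 5.** *Let $P\subset Z$ be a closed finitely pointed cone and $K$ a convex subset of a Hausdorff topological vector space. Let $g:K\to Z$ be properly quasi-convex and continuous on every polytope in $K$. If $u_0,\dots,u_n\in K$ and $w\in\operatorname{co}\{u_0,\dots,u_n\}$, then $g(w)\le g(u_i)$ for some $i$.*

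*Proof.* Take a counterexample with $n$ minimal; then $n\ge1$. Put $\Delta=\operatorname{co}\{u_0,\dots,u_n\}$ and
$$W=\{w\in\Delta:g(w)\not\le g(u_i)\text{ for all }i\}\neq\emptyset.$$
No point of $W$ lies in the convex hull of a proper subfamily of the $u_i$. By Carathéodory's theorem the $u_i$ are affinely independent, and $W$ lies in the relative interior of $\Delta$.

We claim that $g|_\Delta$ is constant near each $w\in W$. Write $w=\sum t_iu_i$ with $t_i>0$ and $\sum t_i=1$. The vectors $t_i(w-u_i)$ have sum zero, and those with $i\ge1$ are linearly independent. We may thus identify the affine hull of $\Delta$ with $\mathbb R^n$ so that $w=0$ and $t_i(w-u_i)=d_i$ for all $i$.

Since $P$ is closed and $g|_\Delta$ is continuous, there are points $u_i'$ in the open segments $(0,u_i)$ with $g(0)\not\le g(u_i')$. These points are interior to $\Delta$. Hence there is $\varepsilon>0$ such that the balls $B(0,\varepsilon)$ and $B(u_i',2\varepsilon)$ lie in $\Delta$ and
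$$g(a)\not\le g(u)\qquad\text{for } a\in B(0,\varepsilon),\ u\in B(u_i',2\varepsilon),\ 0\le i\le n.\tag{4}$$
Let
$$\Gamma=\{td:\ t>0,\ d\in B(-u_i',\varepsilon)\text{ for some }i\}.$$
This set is open, is invariant under positive multiples, and contains every $d_i$. Suppose that $a,b\in B(0,\varepsilon)$ and $b-a=td$ with $t>0$ and $d\in B(-u_i',\varepsilon)$. Then $a\in[a-d,b]$ and $a-d\in B(u_i',2\varepsilon)$. By (4) and proper quasi-convexity,
$$g(a)\le g(b)\qquad\text{whenever } a,b\in B(0,\varepsilon),\ b-a\in\Gamma.\tag{5}$$

Consider the countable set
$$E=P\cap\{g(b)-g(a):a,b\in B(0,\varepsilon)_{\mathbb Q}\}.$$
Let $a,b\in B(0,\varepsilon/3)_{\mathbb Q}$ with $b-a\in\Gamma$, so that $p=g(b)-g(a)\in E$. If $p\ne0$, choose $T$ and $C$ as in Definition 2. On $B(0,\varepsilon)_{\mathbb Q}$ the mapping $T\circ g$ is $\Gamma$-monotone by (5), and it satisfies (3) by proper quasi-convexity. Lemma 4 gives $Tp=0$, a contradiction. Thus $g(a)=g(b)$.

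Now fix $a=-td_0$ with a small rational $t>0$. All rational $b$ near $0$ satisfy $b-a\in\Gamma$, and so $g(b)=g(a)$. The claim follows by continuity.

Finally, fix $w\in W$. The set $\{v\in\Delta:g(v)=g(w)\}$ is nonempty and closed. It is contained in $W$, so by the claim it is open in $\Delta$. Hence it equals $\Delta$. This is impossible, since $u_0\notin W$. ∎

## 2 Generalized vector quasi-equilibrium problems

**Theorem 1.** *Let $Z$ be a real Hausdorff topological vector space and $P\subset Z$ a closed finitely pointed cone, not necessarily convex. Let $K$ be a nonempty compact convex subset of a real locally convex Hausdorff space $X$, and $D$ a Hausdorff space. Let $S:K\rightrightarrows K$ be continuous with nonempty closed convex values, and $A:K\rightrightarrows D$ u.s.c. with nonempty compact acyclic values. Put*
$$\Omega=\{(x,y):x\in S(x),\ y\in A(x)\}.$$
*Assume that $f:K\times D\times K\to Z$ satisfies:*

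(i) *$f(x,y,x)+P\subset P$ for all $(x,y)\in\Omega$;*

(ii) *for all $(x,y)\in\Omega$, $f(x,y,\cdot)$ is properly quasi-convex and continuous on every polytope in $K$;*

(iii) *$\{(x,y,u):f(x,y,u)\in P\}$ is closed in $K\times D\times K$.*

*Then there are $\bar x\in S(\bar x)$ and $\bar y\in A(\bar x)$ with $f(\bar x,\bar y,u)\in P$ for all $u\in S(\bar x)$.*

*Proof.* We combine Lemma 5 with a standard partition of unity argument. The graph $M$ of $A$ is a compact Hausdorff space. Since $S$ has closed graph, $\Omega$ is closed in $M$. Suppose that there is no solution.

1) Construction of a mapping $\Psi:M\rightrightarrows K$.

For each $(x,y)\in\Omega$ there is $u\in S(x)$ with $f(x,y,u)\notin P$. By (iii), local convexity and the lower semicontinuity of $S$, there are an open neighbourhood $O$ of $(x,y)$ in $M$ and a closed convex neighbourhood $V$ of $u$ in $X$ such that
$$S(x')\cap V\ne\emptyset,\qquad f(x',y',u')\notin P\qquad\text{for all }(x',y')\in O,\ u'\in V\cap K.\tag{6}$$
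Choose finitely many such pairs $(O_i,V_i)$, $1\le i\le k$, with $\Omega\subset\bigcup_{i\ge1}O_i$. Put $O_0=M\setminus\Omega$ and $V_0=X$. Let $\beta_0,\dots,\beta_k$ be a continuous partition of unity on $M$ subordinate to $O_0,\dots,O_k$, and define
$$\Psi(x,y)=\sum_{i:\ \beta_i(x,y)>0}\beta_i(x,y)\,\bigl(S(x)\cap V_i\bigr).$$
This is a nonempty compact convex subset of $S(x)$.

2) $\Psi$ is u.s.c.

Since $K$ is compact, it suffices to check that the graph is closed. Let $(x_\alpha,y_\alpha)\to(x,y)$ in $M$, and let $v_\alpha\in\Psi(x_\alpha,y_\alpha)$ converge to $v$. Write
$$v_\alpha=\sum_{i=0}^k\beta_i(x_\alpha,y_\alpha)u_{i\alpha},$$
where $u_{i\alpha}\in K$, and $u_{i\alpha}\in S(x_\alpha)\cap V_i$ whenever its coefficient is positive. Along a subnet, $u_{i\alpha}\to u_i$ for all $i$. If $\beta_i(x,y)>0$, then $u_i\in S(x)\cap V_i$, because $V_i$ and the graph of $S$ are closed. Hence $v=\sum_i\beta_i(x,y)u_i\in\Psi(x,y)$.

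3) A fixed point gives a contradiction.

The mapping $x\mapsto\{x\}\times A(x)$ from $K$ to $M$ is u.s.c. with nonempty compact acyclic values. By Lemma 1 there is $(\bar x,\bar y)\in M$ with $\bar x\in\Psi(\bar x,\bar y)\subset S(\bar x)$. Thus $(\bar x,\bar y)\in\Omega$ and $\beta_0(\bar x,\bar y)=0$. By (6), $\bar x$ is a convex combination of points $u_i\in K$ with $f(\bar x,\bar y,u_i)\notin P$. On the other hand, (ii), Lemma 5 and (i) give, for one of these points,
$$f(\bar x,\bar y,u_i)\in f(\bar x,\bar y,\bar x)+P\subset P.$$
This contradiction proves the theorem. ∎

*Remark 2.* Condition (i) holds for every cone if $f(x,y,x)=0$. For convex $P$ it is equivalent to $f(x,y,x)\in P$. Continuity of $f$ implies (iii) and the continuity required in (ii). By Remark 1(b), Theorem 1 therefore contains Theorem 1 of Fu (2000). It needs no base of the polar cone and no linear structure or completeness on $D$. The essential new point is that $P$ need not be convex.

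*Remark 3.* For no nonconvex cone can (i) be replaced by $f(x,y,x)\in P$. Indeed, choose $c,q\in P$ with $c+q\notin P$. Let $S(x)=K=[-1,1]$, let $D$ be a singleton, and put $f(x,y,u)=c+|u-x|q$. This mapping is continuous and properly quasi-convex in $u$, and $f(x,y,x)\in P$. There is no solution, since every $x$ admits $u\in K$ with $|u-x|=1$.

In finite dimensions, closedness and pointedness are all that is needed of the cone.

**Corollary 1.** *Let $K,D,S,A$ be as in Theorem 1, and let $P\subset\mathbb R^m$ be any closed pointed cone. If $f:K\times D\times K\to\mathbb R^m$ is continuous and properly quasi-convex in $u$, then there are $\bar x\in S(\bar x)$ and $\bar y\in A(\bar x)$ with*
$$f(\bar x,\bar y,\bar x)\le f(\bar x,\bar y,u)\qquad\forall u\in S(\bar x).$$

*Proof.* Apply Theorem 1 and Remark 1(a) to $f(x,y,u)-f(x,y,x)$. ∎

Fu's vector forms of the Walras theorem and of the Ky Fan inequality have the following counterparts.

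**Corollary 2.** *Let $Z,P,K,D,A$ be as in Theorem 1. Let $\varphi:K\times D\to Z$ be continuous and properly quasi-convex in its first variable, with $\varphi(x,y)+P\subset P$ whenever $y\in A(x)$. Then there are $\bar x\in K$ and $\bar y\in A(\bar x)$ with $\varphi(u,\bar y)\in P$ for all $u\in K$.*

*Proof.* Take $S(x)=K$ and $f(x,y,u)=\varphi(u,y)$. ∎

**Corollary 3.** *Let $Z,P$ be as in Theorem 1, and let $K$ be a nonempty compact convex subset of any Hausdorff topological vector space. Assume that $\varphi:K\times K\to Z$ satisfies:*

(i) *$\varphi(x,x)+P\subset P$ for all $x$;*

(ii) *each $\varphi(x,\cdot)$ is properly quasi-convex and continuous on every polytope in $K$;*

(iii) *each set $G(u)=\{x\in K:\varphi(x,u)\in P\}$ is closed.*

*Then some $\bar x\in K$ satisfies $\varphi(\bar x,u)\in P$ for all $u\in K$.*

*Proof.* By Lemma 5 and (i), $\operatorname{co}F\subset\bigcup_{u\in F}G(u)$ for every finite $F\subset K$. Compact sets with this covering property have a common point (Fan (1961), Lemma 1). ∎

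## 3 Problems with other ordering cones

We now examine the assumptions that $P$ is closed and finitely pointed.

**Definition 3.** A cone $P\subset Z$ has the *existence property* if (GVQEP) is solvable whenever $K,D,S,A$ are as in Theorem 1 and $f$ is continuous, properly quasi-convex in $u$, and satisfies condition (i) of that theorem.

**Definition 4.** A cone $P$ is *path-closed* if $\gamma(0)\le\gamma(1)$ for every continuous $\gamma:[0,1]\to Z$ such that $\gamma(t)\le\gamma(t')$ for $0<t\le t'\le1$.

**Theorem 2.** *Let $P\subset Z$ be a cone whose closure $\overline P$ is finitely pointed. Then $P$ has the existence property if and only if it is path-closed.*

*Proof.* 1) Let $P$ be path-closed, and take data as in Definition 3. Apply Theorem 1 to the cone $\overline P$ and the mapping $f(x,y,u)-f(x,y,x)$, and let $(\bar x,\bar y)$ be the resulting solution. For $u\in S(\bar x)$ the path
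$$\gamma(t)=f(\bar x,\bar y,\bar x+t(u-\bar x))-f(\bar x,\bar y,\bar x),\qquad 0\le t\le1,$$
lies in $\overline P$. By (i), it suffices to prove $\gamma(1)\in P$.

Let $s$ be the largest zero of $\gamma$. We may assume $s<1$. For $s<t\le t'\le1$, the relation $\gamma(t)\le\gamma(0)=0$ is impossible, because $\overline P\cap(-P)=\{0\}$. Proper quasi-convexity therefore gives $\gamma(t)\le\gamma(t')$. Path-closedness, applied on $[s,1]$, yields $\gamma(1)\in P$.

2) Suppose that a path $\gamma$ violates Definition 4. Let $S(x)=K=[0,1]$, let $D$ be a singleton, and put $f(x,y,u)=\gamma(u)-\gamma(x)$. This mapping is continuous and vanishes for $u=x$. It is properly quasi-convex in $u$, since $0\le a<t<b\le1$ implies $\gamma(t)\le\gamma(b)$.

The point $0$ is not a solution. If $\bar x>0$ were one, then $\gamma(\bar x)\le\gamma(t)\le\gamma(\bar x)$ for $0<t\le\bar x$. Pointedness and continuity would give $\gamma(0)=\gamma(\bar x)\le\gamma(1)$, a contradiction. ∎

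*Remark 4.* Every convex cone $P\subset\mathbb R^m$ is path-closed. For $\gamma$ as in Definition 4, the vector $z=\gamma(1)-\gamma(0)$ is the sum of the vectors $p_k=\gamma(1/k)-\gamma(1/(k+1))\in P$. Suppose $z\notin P$. Separation within $\operatorname{span}\{p_k\}$ gives a nonzero functional $\ell$ on this span with $\ell(p_k)\ge0$ for all $k$ and $\ell(z)\le0$. Then all $\ell(p_k)$ vanish, which is absurd. Hence every convex cone in $\mathbb R^m$ with pointed closure has the existence property, whether or not it is closed.

**Theorem 3.** *Let $Z$ be a real Banach space. Every closed pointed cone in $Z$ has the existence property if and only if $Z$ is finite-dimensional.*

*Proof.* Sufficiency follows from Theorem 1 and Remark 1(a). Let $Z$ be infinite-dimensional.

1) A relation without a least point.

Identify $\mathbb R^2$ with $\mathbb C$ and let $K=\{x:|x|\le2\}$. Using the real inner product, put
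$$\psi(x,d)=\langle x,d\rangle+\frac{\operatorname{Re}(d^3)}{|d|^2}\quad(d\ne0),\qquad\psi(x,0)=0,$$
$$R=\{(x,u)\in K\times K:\psi(x,u-x)\ge0\}.$$
The function $\psi$ is continuous, so $R$ is closed. It contains the diagonal and has the following properties.

(a) If $(x,u)$ and $(u,x)$ belong to $R$, then $x=u$. Indeed, $\psi(x,u-x)+\psi(u,x-u)=-|u-x|^2$.

(b) If $u,v\in K$ and $w\in[u,v]$, then $(w,u)\in R$ or $(w,v)\in R$. Indeed, $\psi(w,td)=t\psi(w,d)$ for all real $t$.

(c) For each $x\in K$ there is $u\in K$ with $(x,u)\notin R$. If $|x|=2$, take $u=0$, since $\psi(x,-x)\le-4+2<0$. If $|x|<2$, the values of $\psi(x,\cdot)$ at the three roots of $d^3=-1$ have sum $-3$. Take $u=x+td$ for a suitable root $d$ and small $t>0$.

2) An embedding of $K$ in $Z$.

We use oscillating coordinates, in the spirit of the embeddings of Assouad (1983). The space $Z$ contains a normalized basic sequence $(e_k)$. Its coefficient functionals $e_k^*$ are uniformly bounded and separate the points of its closed span $Z_0$ (see Lindenstrauss and Tzafriri (1977), Section 1.a). Let $(\varphi_k)$ enumerate the monomials of degree at most $3$ in the real coordinates $\xi_1,\xi_2$ of $x$, together with the functions
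$$j^{-2}\cos(j^3\xi_i),\qquad j^{-2}\sin(j^3\xi_i)\qquad(j\ge1,\ i=1,2).$$
Each $\varphi_k$ is Lipschitz on $K$, and $\sum_k\sup_K|\varphi_k|<\infty$. So $g(x)=\sum_k\varphi_k(x)e_k$ defines a continuous mapping $g:K\to Z_0$.

For fixed $j$, the four trigonometric functions form a mapping $\Phi_j:K\to\mathbb R^4$ with $|\Phi_j(u)-\Phi_j(x)|/|u-x|\to j$ uniformly as $|u-x|\to0$. Since the $e_k^*$ are uniformly bounded and $j$ is arbitrary,
$$\frac{\|g(u)-g(x)\|}{|u-x|}\to\infty\qquad\text{uniformly as }0<|u-x|\to0.\tag{7}$$

Polynomials of degree at most $3$ interpolate arbitrary values at any four or fewer points. Thus $g(u)-g(x)=\lambda(g(u')-g(x'))$ implies the identity of point masses $\delta_u-\delta_x=\lambda(\delta_{u'}-\delta_{x'})$. If $x\neq u$ and $\lambda\ge0$, this forces $\lambda=1$ and $(x',u')=(x,u)$. In particular, $g$ is injective.

3) The cone.

Let
$$P=\{\lambda(g(u)-g(x)):\lambda\ge0,\ (x,u)\in R\}.$$
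By the last paragraph,
$$g(u)-g(x)\in P\iff(x,u)\in R.\tag{8}$$
It follows from (8) and (a) that $P$ is pointed.

To prove that $P$ is closed, let $\lambda_j(g(u_j)-g(x_j))\to z\neq0$, where $\lambda_j\ge0$ and $(x_j,u_j)\in R$. We may assume that $x_j\ne u_j$ and $(x_j,u_j)\to(x,u)\in R$. If $x=u$, then (7) gives $\lambda_j|u_j-x_j|\to0$. Since each $\varphi_k$ is Lipschitz, $e_k^*(z)=0$ for all $k$, which is impossible for $z\in Z_0\setminus\{0\}$. Hence $x\ne u$ and $g(x)\ne g(u)$. Taking norms shows that $\lambda_j$ converges, and so $z\in P$.

Finally, take $S(x)=K$, a singleton $D$, and $f(x,y,u)=g(u)-g(x)$. This mapping is continuous and vanishes for $u=x$. It is properly quasi-convex in $u$ by (b) and (8). By (c) and (8), the problem has no solution. ∎

*Remark 5.* Pointedness cannot be omitted from Corollary 1, even for $m=2$. Take $P=\{z\in\mathbb C:\operatorname{Re}z^3\ge0\}$, a closed disc $K=S(x)$, and $f(x,y,u)=u-x$. Since $P\cup(-P)=\mathbb C$, the mapping $f$ is properly quasi-convex in $u$. For every $x\in K$, the cone generated by $K-x$ contains an open half-plane, whereas $P$ contains none. So there is no solution.

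## References

1. Assouad P (1983) Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France 111:429–448
2. Chen B, Huang NJ, Wen CF (2012) Existence and stability of solutions for generalized symmetric strong vector quasi-equilibrium problems. Taiwanese J. Math. 16:941–962
3. Eilenberg S (1941) Ordered topological spaces. Amer. J. Math. 63:39–45
4. Fan K (1961) A generalization of Tychonoff's fixed point theorem. Math. Ann. 142:305–310
5. Ferro F (1989) A minimax theorem for vector-valued functions. J. Optim. Theory Appl. 60:19–31
6. Fu JY (2000) Generalized vector quasi-equilibrium problems. Math. Meth. Oper. Res. 52:57–64
7. Hou SH, Gong XH, Yang XM (2010) Existence and stability of solutions for generalized Ky Fan inequality problems with trifunctions. J. Optim. Theory Appl. 146:387–398
8. Lindenstrauss J, Tzafriri L (1977) Classical Banach spaces I. Springer-Verlag, Berlin
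9. Long XJ, Huang NJ, Teo KL (2008) Existence and stability of solutions for generalized strong vector quasi-equilibrium problem. Math. Comput. Modelling 47:445–451
10. Luc DT (2008) An abstract problem in variational analysis. J. Optim. Theory Appl. 138:65–76
11. Park S, Singh SP, Watson B (1994) Some fixed point theorems for composites of acyclic maps. Proc. Amer. Math. Soc. 121:1151–1158
12. Plubtieng S, Sitthithakerngkiet K (2011) Existence result of generalized vector quasiequilibrium problems in locally G-convex spaces. Fixed Point Theory Appl. 2011, Article ID 967515
13. Shafer W, Sonnenschein H (1975) Equilibrium in abstract economies without ordered preferences. J. Math. Econom. 2:345–348
14. Sonnenschein H (1965) The relationship between transitive preference and the structure of the choice space. Econometrica 33:624–634
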